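# Hypergraph $p$-Laplacian: Universality over a Fixed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hypergraph Laplacians reduce to graph Laplacians. We determine exactly what can be expressed by the hypergraph $p$-Laplacian that Saito, Mandic and Suzuki derived from differential geometry. At $p=2$ it is a graph Laplacian. For every $p\in[1,\infty)$ other than $2$, we show that it is universal: up to closure, the energies it induces on a set of vertices are exactly the translation-invariant energies of $\ell_p$ regression problems. At $p=1$ these are all seminorms that vanish on constants. To any given accuracy, all of these energies arise from unweighted 3-uniform hypergraphs that have the same clique expansion. We use this to classify all continuum limits, which include differential operators of arbitrarily high order. We also show that the nodal domain theorem fails for $1<p\ne2$. Finally, for every rational $p\neq2$, the second $p$-eigenvalue is NP-hard to approximate within any constant factor, and quasi-NP-hard to approximate within an almost polynomial factor.

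## 1 Introduction

A hypergraph records relations among any number of objects. A basic question in hypergraph learning is whether an operator built from it uses more than pairwise information. Agarwal, Branson and Belongie (2006) showed that the standard linear hypergraph Laplacians are Laplacians of graphs. Nonlinear models based on cuts go further (Hein et al. 2013; Li and Milenkovic 2018), although large classes of them reduce to directed graphs with auxiliary vertices (Veldt, Benson and Kleinberg 2022). For 3-uniform hypergraphs, the cut function is already determined by the clique expansion (Ihler, Wagner and Wagner 1993).

Saito, Mandic and Suzuki (2018) took a different route. They defined a gradient on hyperedges, took its Euclidean norm at each vertex, and summed the $p$-th powers. In their experiments, tuning $p$ improved on $p=2$, and they gave a three-vertex example in which their operator differs from the usual graph $p$-Laplacians. They asked for a nodal domain theorem and for the connection with continuous operators. For related energies, later work found the same answers as for graphs: nodal domain theorems and Cheeger inequalities hold (Li and Milenkovic 2018; Saito and Herbster 2023), and the continuum limits are first-order Sobolev energies (Shi and Burger 2024; Weihs, Bertozzi and Thorpe 2025). These results do not say how far the original operator can depart from a graph.

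In this paper we answer that question. Every energy built from $p$-th powers of linear functionals satisfies an elementary contraction inequality. Our main result (Theorem 7) says that for $p\ne2$ this inequality is the only restriction on the energies induced by the hypergraph $p$-Laplacian. This remains true when the clique expansion is a fixed regular graph and we may only choose how to group its edges into triangles. The proof turns any integer matrix into such a grouping, with polynomial overhead (Theorem 6).

The same construction answers both questions of Saito et al. We characterize all continuum limits of their energy (Theorem 9), and show that second eigenvectors can have polynomially many nodal domains (Corollary 11). We also show that the relaxation behind their $p$-normalized cut is hard to solve even approximately (Theorem 12). *Proofs are collected in the Appendix.*

## 2 Dirichlet Sums on Hypergraphs

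### 2.1 Preliminary Definitions

Throughout, $1\le p<\infty$. Let $H=(V,E,w)$ be a finite undirected hypergraph with positive weights and edges of size at least two. The degree of $v$ is $d(v)=\sum_{e\ni v}w(e)$. The gradient of Saito et al. depends on a function $\psi$ through $f(v)=\psi(v)/\sqrt{d(v)}$, and we use $f$ as the variable. On regular hypergraphs the two differ by a constant factor.

Let $\bar f_e$ be the mean of $f$ on $e$. The gradient on an ordering of $e$ that starts at $v$ is $\sqrt{w(e)/(|e|-1)}\,|e|\,(\bar f_e-f(v))$. There are $(|e|-1)!$ such orderings, each counted with weight $1/|e|!$. Hence the *$p$-Dirichlet sum* is
$$
S_H(f)=\sum_{v\in V}\Big(\sum_{e\ni v}\frac{w(e)|e|}{|e|-1}\,\big(f(v)-\bar f_e\big)^2\Big)^{p/2}. \tag{1}
$$
The *hypergraph $p$-Laplacian* is the derivative of $S_H/p$ with respect to $\psi$, or its subdifferential if $p=1$.

The function $S_H^{1/p}$ is a seminorm. It does not decrease when edges are added, and for connected $H$ it vanishes only on constants. An edge $\{a,b,c\}$ of weight one contributes $\frac16(2f(a)-f(b)-f(c))^2$ to the inner sum at $a$. For $p=2$,
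$$
S_H(f)=\sum_e\frac{w(e)}{|e|-1}\sum_{\{u,v\}\subset e}(f(u)-f(v))^2,
$$
which is the energy of a weighted clique expansion.

A *triangle decomposition* of a simple graph $G$ is a set of triangles that contains every edge of $G$ exactly once. We regard it as a 3-uniform hypergraph with unit weights. Its clique expansion is $G$.

### 2.2 Effective and Admissible Energies

**Definition 1.** The *effective energy* of $H$ on $B\subset V$ is
$$N_H(y)=\min\{S_H(f): f|_B=y\},\qquad y\in\mathbb R^B.$$

This is the value of the Dirichlet problem with boundary data $y$. It is also the regularizer seen by $B$: minimizing $S_H$ plus a loss that depends on $f|_B$ is the same as minimizing $N_H$ plus that loss.

**Definition 2.** A functional $\mathcal E$ on $\mathbb R^B$ or on an $L^p$ space, with values in $[0,\infty]$, is *admissible* if it is convex, $\mathcal E(0)=0$, $\mathcal E(tf)=|t|^p\mathcal E(f)$ for $t\neq0$, and
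$$
\sum_j\mathcal E\Big(c_j+\sum_i t_{ji}f_i\Big)\le\sum_i\mathcal E(f_i) \tag{2}
$$
for all functions $f_i$, all constants $c_j$, and all finite matrices $T=(t_{ji})$ with $\|T\|_{\ell_p\to\ell_p}\le1$.

**Proposition 3.** *Every Dirichlet sum $S_H$ and every effective energy $N_H$ is admissible.*

Let $B=\{0,\dots,r\}$ with $r\geq1$, and let $A$ be a real $m\times n$ matrix with $n\ge r$. Its *regression energy* is
$$
N_A(y)=\min_{z\in\mathbb R^{n-r}}\|A(y_1-y_0,\dots,y_r-y_0,z)\|_p^p .
$$
Regression energies are admissible, by the argument for Proposition 3. The converse is a form of Kwapień's (1972) characterization of subspaces of quotients of $L_p$. We include a proof for completeness.

**Proposition 4** (after Kwapień). *Every admissible $\mathcal E:\mathbb R^B\to[0,\infty)$ is a limit, uniformly on bounded sets, of regression energies with rational matrices.*

### 2.3 Midpoint Constraints

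A small example shows what changes when $p\neq2$. For $p>2$, take $k$ edges $\{a,b_i,c_i\}$ that share only $a$. Give $a$ the value $\alpha$, every $b_i$ the value $\beta$, and every $c_i$ the value $\gamma$. Then
$$
6^{p/2}S_H=k^{p/2}|2\alpha-\beta-\gamma|^p+k\big(|2\beta-\alpha-\gamma|^p+|2\gamma-\alpha-\beta|^p\big). \tag{3}
$$
For $p<2$, take edges $\{a_i,b,c\}$ instead. This exchanges the coefficients $k^{p/2}$ and $k$.

In both cases the first term dominates for large $k$. The energy then asks that $\alpha$ be the midpoint of $\beta$ and $\gamma$, and hardly asks that the three values agree. No graph energy behaves in this way. The next statement measures the effect, and shows that large degrees are necessary for it.

**Proposition 5.** *If every vertex of $H$ lies in at most $k$ edges, there is a graph energy $\sum c_{uv}|f(u)-f(v)|^p$ whose minimum $\mathcal G$ over auxiliary vertices satisfies*
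$$\mathcal G\le S_H\le 2^pk^{|1-p/2|}\,\mathcal G.$$
*For the hypergraphs above, no such $\mathcal G$ achieves a factor smaller than $\frac12(2/3)^pk^{|1-p/2|}$.*

## 3 Hypergraph Regularization

### 3.1 Universality

For $x=(x_0,\dots,x_n)$, write $\xi=(x_1-x_0,\dots,x_n-x_0)$. In the following theorem the graph is chosen before the matrix.

**Theorem 6.** *Let $p\ne2$. Let $m,n,h,r$ be positive integers with $r\le n$, and let $0<\varepsilon\le\frac12$. There exist a connected regular simple graph $G$ on a set $V$, distinct vertices $v_0,\dots,v_n$, disjoint sets $V_0,\dots,V_r$ of equal size that cover at least $(1-\varepsilon)|V|$ vertices, and a number $\kappa>0$, with the following property.*

*For every $A\in\{-h,\dots,h\}^{m\times n}$ there are a triangle decomposition $H_A$ of $G$ and a linear map $J:\mathbb R^{n+1}\to\mathbb R^V$ such that, with $[f]=(S_{H_A}(f)/\kappa)^{1/p}$:*

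*(a) $Jx$ equals $x_j$ at $v_j$ for $j\le n$, equals $x_j$ on $V_j$ for $j\le r$, and satisfies $\|Jx-x_0\|_\infty\le\|\xi\|_\infty$.*

*(b) $[Jx]\le\|A\xi\|_p+\varepsilon\|\xi\|_\infty$.*

*(c) For every $f\in\mathbb R^V$, with $x_j=f(v_j)$,*
$$\|A\xi\|_p\le(1+\varepsilon)[f]\qquad\text{and}\qquad\|f-Jx\|_\infty\le\varepsilon[f].$$

*Moreover $|V|\le(mnh/\varepsilon)^{C_p}$ for a constant $C_p$, and $H_A$ can be constructed in time polynomial in $mnh/\varepsilon$.*

Together with Proposition 4, this gives our main result.

**Theorem 7** (Universality). *Let $p\ne2$, and let $B$ be a finite set with at least two elements.*

*(i) A function $\mathcal E:\mathbb R^B\to[0,\infty)$ is a pointwise limit of effective energies of weighted hypergraphs if and only if it is admissible.*

*(ii) For every $\varepsilon>0$ there are one connected regular simple graph $G$, with $B$ among its vertices, and one number $\kappa>0$ with the following property. For every admissible $\mathcal E$ that is at most $1$ on $[-1,1]^B$, some triangle decomposition $H$ of $G$ satisfies*
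$$|\kappa^{-1}N_H(y)-\mathcal E(y)|\le\varepsilon\qquad\text{for all }y\in[-1,1]^B.$$

Both $p\ne2$ and edges of size at least three are needed. If $p=2$, or if $H$ is a graph, then $N_H(|y|)\le N_H(y)$. The admissible energy $|2y_0-y_1-y_2|^p$ violates this inequality.

**Corollary 8.** *Let $p\neq2$.*

*(i) For $p=1$, the limits of effective energies are exactly the seminorms that vanish on constants.*

*(ii) For every positive semidefinite matrix $Q$ with $Q\mathbf 1=0$, the function $(y^\top Qy)^{p/2}$ is a limit of effective energies.*

*(iii) The maximum principle fails by an arbitrary amount. For every integer $h\geq1$ there is a regular unweighted 3-uniform hypergraph, with two vertices labeled $0$ and $1$, on which every solution of the Dirichlet problem exceeds $h-1$ on at least a quarter of the vertices.*

In particular, at $p=1$ unweighted triples approximate the Lovász extension of every normalized symmetric submodular function, up to scale.

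### 3.2 Physical Interpretation and Continuum Limits

A graph energy describes a resistor network, whose interior potentials stay between its boundary potentials. The relation $2\alpha=\beta+\gamma$ describes a lever. By (3), a hypergraph with $p\ne2$ can contain levers, and Theorem 6 joins them into a linkage.

There is a parallel in the theory of composites. Limits of diffusion energies keep the Markov property, whereas limits of three-dimensional elastic energies are essentially arbitrary (Camar-Eddine and Seppecher 2002; 2003). The hypergraph $p$-Laplacian behaves like elasticity, although its unknown is a scalar.

Let $\Omega=[0,1)^D$. For each $n$, let $\mathcal P_n\subset\Omega$ be a finite point cloud, with a partition of $\Omega$ into cells $\Omega_v$, $v\in\mathcal P_n$, of positive measure. Assume that $\max_v\sup_{x\in\Omega_v}|x-v|\to0$. Lattices satisfy this, and so, almost surely, do uniform random samples with their Voronoi cells. We identify a function on $\mathcal P_n$ with a function constant on cells, and set $S_H=\infty$ on the rest of $L^p(\Omega)$.

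Recall that $S_{H_n}$ *$\Gamma$-converges* to $F$ if $\liminf S_{H_n}(f_n)\ge F(u)$ whenever $f_n\to u$ in $L^p$, and every $u$ has a sequence $f_n\to u$ with $S_{H_n}(f_n)\to F(u)$.

**Theorem 9.** *Let $p\ne2$. A functional $F:L^p(\Omega)\to[0,\infty]$ is the $\Gamma$-limit of $S_{H_n}$ for some weighted hypergraphs $H_n$ on $\mathcal P_n$ if and only if it is lower semicontinuous and admissible. The $H_n$ can be chosen connected and 3-uniform, with maximal edge diameter tending to zero.*

For $1<p\ne2$, the limits include $\int|\Delta u|^p$ and $\int|\nabla^su|^p$ for every order $s$. At $p=2$ every limit satisfies $F(|u|)\le F(u)$, which excludes these energies of order two or more.

## 4 Hypergraph Cut

### 4.1 The Second $p$-Eigenvector

Write $\|f\|_*=\min_{c\in\mathbb R}\|f-c\|_p$. On a connected $d$-regular hypergraph, the relaxed cut problem of Saito et al. is
$$
\lambda_p^{(2)}(H)=d^{-p/2}\min_{f\text{ nonconstant}}\frac{S_H(f)}{\|f\|_*^p}. \tag{4}
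$$
They identify this minimum with the second eigenvalue of the $p$-Laplacian, and we take (4) as the definition. A *second eigenvector* is a minimizer with $\|f\|_p=\|f\|_*$. Their *$p$-normalized cut* is the minimum of $d^{-p/2}S_H(f)/\|f-\bar f\|_p^p$ over nonconstant $f:V\to\{0,1\}$, where $\bar f$ is the mean of $f$.

The eigenproblem of $H_A$ reproduces that of the matrix $A$.

**Theorem 10.** *In Theorem 6, suppose that $\|\xi\|_\infty\le\beta\|A\xi\|_p$ for all $\xi$, where $\beta\ge1$. Let $d$ be the degree of $H_A$, and put*
$$
\Pi(A)=\max_{y\text{ nonconstant}}\frac{\|y\|_*}{N_A(y)^{1/p}},\qquad
\Pi(H_A)=\Big(\frac{\kappa}{|V_0|\,d^{p/2}\lambda_p^{(2)}(H_A)}\Big)^{1/p}.
$$
*Then, with $\tau=5\beta(2(r+1)\varepsilon)^{1/p}$,*
$$
\frac{\Pi(A)}{1+\varepsilon\beta}-\tau\le\Pi(H_A)\le(1+\varepsilon)\Pi(A)+\tau. \tag{5}
$$
*Now fix $A$, let $\varepsilon\to0$, and take second eigenvectors $f$ with $[f]=1$. The vectors $(f(v_j))_{j\le r}$ stay bounded, and each of their limit points $y$ satisfies $N_A(y)=1$ and $\|y\|_p=\|y\|_*=\Pi(A)$.*

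A *weak nodal domain* of $f$ is a connected component of $\{f\ge0\}$ or of $\{f\le0\}$ in the clique expansion. For the edge-based graph $p$-Laplacian with $p>1$, a second eigenvector has exactly two (Tudisco and Hein 2018). At $p=1$, the second graph eigenvalue equals the Cheeger constant (Hein and Bühler 2010). Neither fact survives here.

**Corollary 11.** *For each $p\ne2$ there is $c>0$ such that the following hold.*

*(i) Let $p>1$ and $r\ge1$. One graph $G$ as in Theorem 6 has, for each division of $V_0,\dots,V_r$ into two nonempty groups, a triangle decomposition whose second eigenvectors are all positive on one group and negative on the other.*

*(ii) Let $p>1$. There are arbitrarily large triangle decompositions of connected regular graphs on which every second eigenvector has at least $|V|^c$ weak nodal domains.*

*(iii) Let $p=1$. There are arbitrarily large such decompositions whose $1$-normalized cut is at least $|V|^c\lambda_1^{(2)}$.*

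Saito et al. start their optimization from a second eigenvector for $p=2$. In (i), the available starting vectors are the same for all decompositions, while the correct partition is arbitrary.

### 4.2 Hardness of the Relaxed Problem

**Theorem 12.** *Let $p\ge1$ be rational, with $p\ne2$. It is NP-hard to approximate $\lambda_p^{(2)}$ within any constant factor. For every $\delta>0$, no polynomial-time algorithm approximates it within $2^{(\log|V|)^{1-\delta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. Both statements hold for triangle decompositions of connected regular graphs.*

By comparison, the case $p=2$ is a linear eigenproblem. For the edge-based graph $1$-Laplacian, a factor $O(\sqrt{\log|V|})$ is achievable in polynomial time (Arora, Rao and Vazirani 2009).

### 4.3 Comparison to Existing Laplacians and Related Results

All triangle decompositions of $G$ have the same Laplacian in the sense of Rodríguez (2002), the same Laplacian in the sense of Zhou, Huang and Schölkopf (2006), and the same cut function. On a triple,
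$$(\max f-\min f)^p\le\sum_{\{u,v\}}|f(u)-f(v)|^p\le2(\max f-\min f)^p.$$
So $G$ also determines the $p$-regularizer of Hein et al. (2013) within a factor of two. The freedom in Theorem 7(ii) is therefore not available to any of these models.

Matrices with entries of both signs occur in the $p$-Laplacian of oriented hypergraphs (Jost, Mulas and Zhang 2020), where the signs are part of the input. Weihs et al. (2025) obtain higher-order limits by putting powers of Laplacians into the regularizer. In our results the input has no signs, and the energy is the unmodified sum (1).

Several ingredients come from earlier work. Inequality (2) is the affine case, with both exponents equal to $p$, of the generalized contraction property of Kajino and Shimizu (2024). Kyng and Zhang (2017) used midpoint equations to encode general linear systems. The exchange between the two triangle decompositions of an octahedron is the Pasch trade of design theory. Theorem 12 uses the hardness of matrix norms (Bhaskara and Vijayaraghavan 2011) for $p>1$, and the Max-Cut gadget of Gupta, Talwar and Witmer (2013) for $p=1$.

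## 5 Conclusion

For $p\ne2$, we have classified the effective energies and the continuum limits of the hypergraph $p$-Laplacian. Passing from edges of size two to edges of size three turns a diffusion into a general $\ell_p$ regression, even when all pairwise information is held fixed. The same expressive power rules out a maximum principle, a nodal domain theorem and, under standard assumptions, an efficient approximation of the second eigenvalue.

Our hypergraphs are specially constructed and have large degrees, as Proposition 5 requires. Our exponent $C_p$ diverges as $p\to2$. It remains open to find the optimal size in Theorem 6, and to decide how much of this behavior occurs in hypergraphs built from data.

## Appendix

### A. Proof of Proposition 3

If $\ell$ is a linear functional that vanishes on constants, then $|\ell|^p$ satisfies (2), by the definition of the operator norm. Each summand of (1) has the form $\|Uf\|_2^p$ with $U$ linear and $U\mathbf1=0$. This is a constant multiple of $\mathbb E|\langle g,Uf\rangle|^p$ for a standard Gaussian vector $g$. Hence $S_H$ is admissible.

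Partial minimization preserves convexity and homogeneity. To obtain (2) for $N_H$, apply (2) for $S_H$ to minimizing extensions of the $f_i$. ∎

### B. Proof of Proposition 4

By (2), $\mathcal E$ is invariant under adding constants. We therefore work on $\{y_0=0\}=\mathbb R^r$. Regression energies form a convex cone, because two of them can be added using disjoint sets of variables $z$.

Suppose that $\mathcal E$ is outside the closure of this cone in the topology of pointwise convergence. The Hahn–Banach theorem separates them by a finite combination of point evaluations. Absorbing the coefficients by homogeneity, we obtain vectors $f_1,\dots,f_k$ and $g_1,\dots,g_l$ with
$$
\sum_jN_A(g_j)\le\sum_iN_A(f_i)\quad\text{for all }A,\qquad\sum_j\mathcal E(g_j)>\sum_i\mathcal E(f_i). \tag{6}
$$
Appending small multiples of the basis vectors to the $f_i$ preserves (6). So we may assume that the matrix $F$ with columns $f_i$ is surjective. Let $\mathcal T$ be the affine space of $l\times k$ matrices whose rows $t_j$ satisfy $Ft_j=g_j$.

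Fix $0<\delta<1$ and a finite $\delta$-net $X$ of the unit sphere of $\ell_p^k$. For a probability measure $\mu$ on $X$, put
$$N(y)=\min\Big\{\int|\langle t,x\rangle|^p\,d\mu(x):Ft=y\Big\}.$$
Parametrizing the solutions of $Ft=y$ shows that $N$ is a regression energy. Taking $t=e_i$ gives $\sum_iN(f_i)\le1$. By (6), some $T\in\mathcal T$ satisfies $\int\|Tx\|_p^p\,d\mu\le1$.

It follows that the convex set
$$\{s\in\mathbb R^X:\text{ some }T\in\mathcal T\text{ has }\|Tx\|_p^p\le s_x\text{ for all }x\in X\}$$
meets the open set $\{s:s_x<(1+\delta)^p\text{ for all }x\}$. Otherwise a separating functional, after normalization, would be a probability measure $\mu$ with $\int\|Tx\|_p^p\,d\mu\ge(1+\delta)^p$ for all $T\in\mathcal T$.

Thus some $T\in\mathcal T$ has norm at most $(1+\delta)/(1-\delta)$. Since $g_j=\sum_it_{ji}f_i$, inequality (2) and homogeneity give
$$\sum_j\mathcal E(g_j)\le\Big(\frac{1+\delta}{1-\delta}\Big)^p\sum_i\mathcal E(f_i).$$
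This contradicts (6) for small $\delta$.

Hence a sequence of regression energies converges to $\mathcal E$ on a countable dense set. By convexity it converges uniformly on bounded sets.

Finally, we may delete columns of $A$ that multiply $z$ until the remaining such columns are linearly independent, without changing $N_A$. For bounded $y$, the minimizers $z$ then stay bounded under small perturbations of $A$. So a small rational perturbation of $A$ changes $N_A$ by an arbitrarily small amount on a given bounded set. ∎

### C. Proof of Proposition 5

Put $\omega_e=w(e)|e|/(|e|-1)$ and
$$U(f)=\sum_e\omega_e^{p/2}\sum_{v\in e}|f(v)-\bar f_e|^p.$$
Comparing the $\ell_2$ and $\ell_p$ norms on $\mathbb R^k$ shows that $S_H$ lies between $U$ and $k^{p/2-1}U$. Averaging is a contraction of $\ell_p$, so
$$\min_c\sum_{v\in e}|f(v)-c|^p\le\sum_{v\in e}|f(v)-\bar f_e|^p\le2^p\min_c\sum_{v\in e}|f(v)-c|^p.$$
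Replace each edge $e$ by a star with a new center and conductances $\min(1,k^{p/2-1})\,\omega_e^{p/2}$. This proves the first claim.

Every $\mathcal G$ of the stated form satisfies $\mathcal G(|f|)\le\mathcal G(f)$. Therefore $\mathcal G\le S_H\le C\mathcal G$ implies $S_H(|f|)\le CS_H(f)$. Taking $(\alpha,\beta,\gamma)=(0,-1,1)$ in (3), or in its counterpart for $p<2$, gives $C\ge2^pk^{|1-p/2|}/(2\cdot3^p)$. ∎

### D. Proof of Theorem 6

We write $A$ as a circuit of midpoint equations, replace each gate by a family of octahedra, and replace each variable by a large set of vertices.

**Step 1: the circuit.** A *gate* is a tuple $(a;b,b';c,c')$ of variables such that $\{a\}$, $\{b,b'\}$ and $\{c,c'\}$ are pairwise disjoint. It has two states. In the *straight* state, its *residual* at an assignment $u$ is
$$
\rho(u)=\Big(\tfrac12(2u_a-u_b-u_c)^2+\tfrac12(2u_a-u_{b'}-u_{c'})^2\Big)^{1/2}.
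$$
In the *crossed* state, $c$ and $c'$ are exchanged. We abbreviate $(a;b,b;c,c)$ to $(a;b;c)$. Such a gate is kept straight and has residual $|2u_a-u_b-u_c|$.

Let $R$ be the least power of two with $R\ge2hn$. Fix a list $j(1),\dots,j(R)$ in which each of $1,\dots,n$ occurs an even number of times, and at least $2h$ times. Begin with input variables $0,1,\dots,n$, whose values we call $x_0,\dots,x_n$. Then add the following variables and gates.

1. For each $j\ge1$, add a variable $\bar j$ and the gate $(0;j;\bar j)$. Zero residual means $u_{\bar j}=x_0-\xi_j$.

2. For each $i\le m$ and $s\le R$, add variables $c_{is},c'_{is}$ and the gate $(0;\overline{j(s)},j(s);c_{is},c'_{is})$. Zero residuals then give
$$u_{c_{is}}=x_0+\sigma_{is}\xi_{j(s)},\qquad u_{c'_{is}}=x_0-\sigma_{is}\xi_{j(s)},$$
where $\sigma_{is}=1$ in the straight state and $\sigma_{is}=-1$ in the crossed state. Choose the states so that $\sum_{s:\,j(s)=j}\sigma_{is}=2A_{ij}$. *This is the only place where $A$ enters.*

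3. For each $i$, take a complete binary tree with leaves $c_{i1},\dots,c_{iR}$. Each internal node other than the root is a new variable $a$, with the gate $(a;b;c)$, where $b,c$ are its children. For the children $b,c$ of the root, add the *output gate* $(0;b;c)$.

4. Let $W_0\le2n+1+3mR$ be the number of variables so far, and put $K=\lceil W_0/\varepsilon\rceil$. For $1\le k\le K$, add variables $0^{(k)},\dots,r^{(k)}$, the gate $(0^{(k)};1;\bar1)$, and the gates $(0;\bar j;j^{(k)})$ for $1\le j\le r$. Zero residuals give $u_{j^{(k)}}=x_j$.

Let $\mathcal W$ be the set of all variables. Call every gate other than the $m$ output gates a *constraint*. For each $x$ there is exactly one assignment $\Lambda x$ with inputs $x$ and zero constraint residuals. It is linear in $x$, and
$$
\|\Lambda x-x_0\|_\infty\le\|\xi\|_\infty,\qquad\rho_i^{\rm out}(\Lambda x)=\frac4R\,|(A\xi)_i|. \tag{7}
$$
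The second identity holds because each child of a root is the mean of $R/2$ leaves.

Suppose that $u$ has inputs $x$ and all its constraint residuals are at most $\rho$. Then $u$ differs from $\Lambda x$ by at most $\rho$ in item 1, by at most $(1+\sqrt2)\rho$ in item 2, and by at most $2\rho$ in item 4. Each level of a tree adds at most $\rho/2$. Hence
$$
\|u-\Lambda x\|_\infty\le\big(3+\tfrac12\log_2R\big)\rho\le2R\rho. \tag{8}
$$

Put $\delta=\varepsilon/(4mR)$. Repeat every constraint $t$ times, where $t$ is an integer with $16t^{-1/p}\le\delta$. Let $g$ be the total number of gates, counted with repetition.

**Step 2: the gates.** Consider the octahedron $K_{2,2,2}$, with six *positions* divided into the parts $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$. A gate labels each position by a variable, with $a'$ carrying the same variable as $a$. For the straight state use the triangle decomposition
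$$abc,\quad ab'c',\quad a'bc',\quad a'b'c.$$
For the crossed state exchange $c$ and $c'$. Both decompositions cover the same twelve edges, and each position lies in two triangles.

Let $L\ge7$ be a power of $7$ such that $\eta=L^{-|1-p/2|}$ satisfies
$$R(5g\eta)^{1/p}\le\varepsilon. \tag{9}$$
This is possible because $p\ne2$. If $p>2$, call position $a$ *shared* and the other five *private*. If $p<2$, call $a$ private and the other five shared.

Number the positions $s=0,\dots,5$. For each gate, take one octahedron for each $(i,j)\in\mathbb Z_L^2$. At a private position, the octahedron has a vertex of its own. At a shared position $s$, it uses the vertex $(s,i+sj\bmod L)$.

Differences of distinct positions are invertible modulo $L$, so two octahedra have at most one common vertex. Their union is therefore a simple graph, decomposed into triangles. It has at most $6L^2$ vertices, each lying in at most $2L$ triangles.

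Give each vertex the value of its variable under an assignment $u$. For a position $\pi$, let $\rho_\pi$ be the root mean square of $2u_\pi-u_{\pi'}-u_{\pi''}$ over the two triangles $\pi\pi'\pi''$ that contain it. Then $\rho_a$ is the residual of the gate, and every $\rho_\pi$ is at most $4\|u-u_0\|_\infty$.

A vertex at position $\pi$ that lies in $k$ octahedra contributes $(k\rho_\pi^2/3)^{p/2}$ to (1). A private position has $L^2$ vertices with $k=1$. A shared position has $L$ vertices with $k=L$. So the energy of the gate is
$$\kappa_0\Big(\rho_a^p+\eta\sum_{\pi\ne a}\rho_\pi^p\Big),\qquad\kappa_0=3^{-p/2}\max(L^2,L^{1+p/2}).$$

Let $H^0$ be the disjoint union of these hypergraphs over all $g$ gates. Then
$$
S_{H^0}(u)=\kappa_0\Big(\sum_{\rm gates}\rho(u)^p+\theta(u)\Big),\qquad0\le\theta(u)\le5g\eta\,4^p\|u-u_0\|_\infty^p. \tag{10}
$$
For an arbitrary function $\phi$ on the vertices of $H^0$, the same count gives
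$$
S_{H^0}(\phi)\le6g\kappa_0\,4^p\|\phi\|_\infty^p. \tag{11}
$$

**Step 3: the variables.** Let $Y$ be a vector space over $\mathbb F_3$ of size $q\ge4L+1$. It has at least $2L$ one-dimensional subspaces, which we call directions. Put
$$\kappa=q\kappa_0(4/R)^p.$$
Let $X$ be a vector space over $\mathbb F_3$ with $|X|\ge6L^2g$, so large that $M=q|X|$ satisfies
$$
4(\kappa/\sqrt M)^{1/p}\le\frac{\delta}{6gR}. \tag{12}
$$

Set $V=\mathcal W\times X\times Y$. For $w\in\mathcal W$ and $\chi\in X$, call $\{w\}\times X\times Y$ the *cloud* of $w$, and call $\{w\}\times\{\chi\}\times Y$ a *fiber*. Embed the vertices of $H^0$ injectively in $\mathcal W\times X$, so that the first coordinate of each vertex is its variable. Let $\ell(w,\chi)\le2L$ be the number of triangles of $H^0$ at $(w,\chi)$.

The hypergraph $H_A$ has two kinds of triangles.

- The *outer* triangles form one copy of $H^0$ in each layer $\mathcal W\times X\times\{y\}$, $y\in Y$. Call their union $H^1$.
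- The *inner* triangles are the affine lines of $X\times Y$ in each cloud, with some omitted. In the fiber over $(w,\chi)$, choose $\ell(w,\chi)$ directions of $Y$ and omit all lines of that fiber in those directions.

Two points of a cloud lie on exactly one line, and the sides of outer triangles join different clouds. Thus $H_A$ is a triangle decomposition of a simple graph $G$. Each vertex loses as many inner triangles as it gains outer ones, so it lies in exactly $(M-1)/2$ triangles. Hence $G$ is regular. It does not depend on the states of the gates, and so it does not depend on $A$.

Vertices of one cloud that lie in different fibers are adjacent, and the gates connect every variable to the variable $0$. Hence $G$ is connected.

Choose a vertex $v_w$ in each cloud. Let $V_j$ be the union of the clouds of $j^{(1)},\dots,j^{(K)}$. These sets miss a fraction at most $W_0/K\le\varepsilon$ of $V$.

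For an assignment $u$, let $\hat u$ be the function equal to $u_w$ on the cloud of $w$. Inner triangles contribute nothing to its energy, so (10) gives
$$
[\hat u]^p=\frac{S_{H^1}(\hat u)}\kappa=\Big(\frac R4\Big)^p\Big(\sum_{\rm gates}\rho(u)^p+\theta(u)\Big). \tag{13}
$$
Define $Jx=\widehat{\Lambda x}$. Then (a) follows from (7) and item 4. By (7), (9), (10) and (13),
$$[Jx]^p\le\|A\xi\|_p^p+\varepsilon^p\|\xi\|_\infty^p,$$
which gives (b).

**Step 4: proof of (c).** Let $f\in\mathbb R^V$. We first show that $f$ is nearly constant on clouds. Each edge of $G$ lies in one triangle, and each vertex lies in fewer than $M$ triangles. Since $\|z\|_p^p\le\sqrt M\|z\|_2^p$ on $\mathbb R^M$ for $p\geq1$,
$$
\sum_{vv'\in G}|f(v)-f(v')|^p\le2^p\sum_v\sum_{e\ni v}|f(v)-\bar f_e|^p\le2^p\sqrt M\,S_{H_A}(f).
$$
Two distinct vertices $v,v'$ of one cloud have at least $M-2q\ge M/2$ common neighbors. Summing over the resulting edge-disjoint paths of length two gives
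$$
\frac M2|f(v)-f(v')|^p\le2^{p-1}\cdot2^p\sqrt M\,S_{H_A}(f).
$$

Put $u_w=f(v_w)$. The last inequality and (12) give
$$
\|f-\hat u\|_\infty\le\frac\delta{6gR}[f]. \tag{14}
$$
By (11), $(S_{H^1}(\phi)/\kappa)^{1/p}\le6gR\|\phi\|_\infty$ for every $\phi$. Also $S_{H^1}\le S_{H_A}$. The triangle inequality for $S_{H^1}^{1/p}$ therefore yields
$$
[\hat u]\le[f]+6gR\|f-\hat u\|_\infty\le(1+\delta)[f]. \tag{15}
$$

Each constraint occurs $t$ times in (13), so its residual at $u$ is at most $(4/R)t^{-1/p}[\hat u]$. By (8) and (15),
$$
\|u-\Lambda x\|_\infty\le8t^{-1/p}[\hat u]\le\delta[f].
$$
Together with (14), this gives $\|f-Jx\|_\infty\le2\delta[f]\le\varepsilon[f]$.

An output residual changes by at most $4\|u-\Lambda x\|_\infty$ between $u$ and $\Lambda x$. Hence (7), (13) and (15) give
$$
\|A\xi\|_p\le\frac R4\|\rho^{\rm out}(u)\|_p+mR\,\|u-\Lambda x\|_\infty\le(1+\delta+mR\delta)[f]\le(1+\varepsilon)[f].
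$$
This proves (c).

The parameters were chosen in the order $R,K,t,L,q,|X|$. For fixed $p$, each can be taken polynomial in $mnh/\varepsilon$ and the earlier parameters. The construction is explicit, which proves the bounds on size and time. ∎

### E. Proof of Theorem 7 and Corollary 8

We first prove Theorem 7(ii). The admissible functions bounded by $1$ on $[-1,1]^B$ are $p$-th powers of seminorms that are dominated by $\|\cdot\|_\infty$. They are equicontinuous on the cube, so they have a finite $\varepsilon/3$-net in the uniform norm.

By Proposition 4, each member of the net is within $\varepsilon/3$ of a rational regression energy. Pad the matrices with zero rows and columns, and clear a common denominator $s$. We obtain finitely many integer matrices $A$ of one size, such that every $\mathcal E$ in question is within $2\varepsilon/3$ of some $s^{-p}N_A$.

There is a number $Z$ such that, for each of these matrices and each $y$ in the cube, the minimum defining $N_A(y)$ is attained at some $\xi$ with $\|\xi\|_\infty\le Z$. Apply Theorem 6 with accuracy $\varepsilon'$, and identify $B$ with $\{v_0,\dots,v_r\}$. By (b) and (c),
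$$
(1+\varepsilon')^{-1}N_A(y)^{1/p}\le\big(N_{H_A}(y)/\kappa\big)^{1/p}\le N_A(y)^{1/p}+\varepsilon'Z.
$$
For small $\varepsilon'$ this proves (ii), with $s^p\kappa$ in place of $\kappa$.

In (i), necessity follows from Proposition 3, because admissibility passes to pointwise limits. Sufficiency follows from (ii) and homogeneity, because a common weight on the triangles multiplies $N_H$ by any desired positive constant.

We turn to Corollary 8. If $p=1$, the condition on $T$ in (2) is $\sum_j|t_{ji}|\le1$ for every $i$. For a seminorm that vanishes on constants, (2) then follows from the triangle inequality. Conversely, a finite admissible function with $p=1$ is such a seminorm. This proves (i). Part (ii) follows from the Gaussian argument in Appendix A.

For (iii), take $n=r=2$, $A=(-h,1)$ and $\varepsilon=1/(4h)$. Label $v_0$ by $0$ and $v_1$ by $1$. Comparison with $J(0,1,h)$ shows that every solution has $[f]\le\varepsilon h=1/4$. By (c), $|f(v_2)-h|\le1/2$, and $|f-f(v_2)|\le1/16$ on $V_2$. Finally, $|V_2|\ge|V|/4$. ∎

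### F. Proof of Theorem 9

In this proof, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

**Necessity.** A $\Gamma$-limit is lower semicontinuous. Convexity, homogeneity and (2) pass to it: use recovery sequences on the right side of each inequality, and the lower bound on the left side.

**Reduction to a finite set.** Let $F$ be lower semicontinuous and admissible. Put
$$F_k(u)=\inf_{u'}\{F(u')+k\|u-u'\|_p^p\}.$$
Applying (2) to near-minimizers $u'_i$, and the norm bound on $T$ pointwise to the differences $u_i-u_i'$, shows that $F_k$ is admissible. Since $F_k\le k\|\cdot\|_p^p$, it is finite and continuous. By lower semicontinuity, $F_k$ increases to $F$.

Choose $u_1,u_2,\dots$ such that the pairs $(u_i,F(u_i))$ are dense in $\{(u,F(u)):F(u)<\infty\}$. For each $k$, choose a partition $B$ of $\Omega$ into at least two equal dyadic cubes, whose averaging operator $P_k$ satisfies $\|P_ku_i-u_i\|_p^p\le k^{-2}$ for $i\le k$. Then
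$$F_k(P_ku_i)\le F(u_i)+1/k\qquad(i\le k). \tag{16}$$
Identify $\mathbb R^B$ with the step functions on this partition. By Theorem 7(ii) and scaling, there is a connected weighted 3-uniform hypergraph $H$, with $B$ among its vertices, such that
$$|N_H(y)-F_k(y)|\le k^{-1}\|y\|_p^p\qquad(y\in\mathbb R^B). \tag{17}$$

**Embedding in the point cloud.** Fix $k$. We claim that for all large $n$ there is a connected 3-uniform hypergraph $H'$ on $\mathcal P_n$ that contains a copy of $H$, has edges of diameter at most $1/k$, and satisfies the following.

(I) For each $y\in\mathbb R^B$, some $f$ has $S_{H'}(f)=N_H(y)$ and $\|f-y\|_p\le k^{-1}\|y\|_p$.

(II) For each $f$, the vector $y=f|_B$ has $N_H(y)\le S_{H'}(f)$ and $\|f-y\|_p\le k^{-1}(\|y\|_p+S_{H'}(f)^{1/p})$.

Choose finitely many disjoint small open balls in $\Omega$ as follows. Take one ball for each vertex of $H$, all within a set of diameter at most $1/k$. For each $b\in B$, take a chain of balls leading from the ball of the vertex $b$ into the interior of the cube $b$, such that any two consecutive balls together have diameter at most $1/(2k)$.

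For large $n$ we can pick a point of $\mathcal P_n$ in each ball. Call these points *exceptional*, and place $H$ on the points picked for its vertices. Let $U_b$ consist of the vertex $b$, the points of its chain, and all nonexceptional points in the cube $b$. These sets are disjoint, and each contains exactly one vertex of $H$.

The number of points of $\mathcal P_n$ in any fixed ball tends to infinity. So for large $n$, joining points at distance at most $1/(2k)$ makes each $U_b$ a connected graph with at least three vertices. The triples in $U_b$ of diameter at most $1/k$ then form a connected hypergraph on $U_b$. Add all these triples to $H$ with a common weight $W$, and call the result $H'$.

Given $\phi$ on the vertices of $H$, let $\tilde\phi$ be its extension that is constant on each $U_b$. Then $S_{H'}(\tilde\phi)=S_H(\phi)$. The function $\tilde\phi$ differs from the step function $y=\phi|_B$ only on exceptional cells and near the boundaries of the cubes. The measure of that set tends to zero. Hence, uniformly in $\phi$ as $n\to\infty$,
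$$
\|\tilde\phi-y\|_p\le o(1)\|\phi\|_\infty\le o(1)\big(\|y\|_p+S_H(\phi)^{1/p}\big). \tag{18}
$$
The second inequality holds because the last bracket is a norm on a fixed finite-dimensional space.

Taking $\phi$ to be a minimizing extension of $y$ proves (I), since $N_H(y)\le(k+1)\|y\|_p^p$. For (II), fix $n$ and let $\phi$ be the restriction of $f$ to $H$. Then $N_H(y)\le S_H(\phi)\le S_{H'}(f)$. Since each $U_b$ is connected, a sufficiently large $W$ ensures $\|f-\tilde\phi\|_\infty\le(2k)^{-1}S_{H'}(f)^{1/p}$ for all $f$. With (18), this proves (II).

**Passage to the limit.** Let $k(n)\to\infty$ slowly enough that the claim applies, and let $H_n$ be the corresponding $H'$.

Suppose that $f_n\to u$, with bounded energy along a subsequence. By (II), the associated $y_n$ are bounded and converge to $u$ along that subsequence. For fixed $l$, (II) and (17) give $S_{H_n}(f_n)\ge F_l(y_n)-o(1)$. Letting $n\to\infty$ and then $l\to\infty$ proves the lower bound.

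Applying (I) to $P_{k(n)}u_i$, and using (16) and (17), shows that the upper $\Gamma$-limit at $u_i$ is at most $F(u_i)$. The upper $\Gamma$-limit is lower semicontinuous. By the choice of the $u_i$, it is at most $F$ everywhere. ∎

### G. Proof of Theorem 10

Let $f\in\mathbb R^V$, $x_j=f(v_j)$ and $y=(x_0,\dots,x_r)$. By (c), $\|\xi\|_\infty\le2\beta[f]$.

Let $c$ attain the minimum in $\|y\|_*$. It lies between $\min y$ and $\max y$, so $|c-x_0|\le\|\xi\|_\infty$. Let $f'$ equal $y_j$ on $V_j$ and $c$ elsewhere. Then $\|f'\|_*=|V_0|^{1/p}\|y\|_*$.

By (a) and (c), $|f-f'|\le\varepsilon[f]$ on the sets $V_j$. On the remaining vertices, of which there are at most $\varepsilon|V|$, we have $|f-f'|\le\varepsilon[f]+2\|\xi\|_\infty$. Since $|V|\le2(r+1)|V_0|$,
$$
\Big||V_0|^{-1/p}\|f\|_*-\|y\|_*\Big|\le(2(r+1))^{1/p}\big(\varepsilon+4\beta\varepsilon^{1/p}\big)[f]\le\tau[f]. \tag{19}
$$

By (4), $\Pi(H_A)$ is the maximum of $|V_0|^{-1/p}\|f\|_*/[f]$ over nonconstant $f$. For every $f$,
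$$\|y\|_*\le\Pi(A)\|A\xi\|_p\le(1+\varepsilon)\Pi(A)[f].$$
With (19), this proves the upper bound in (5).

For the lower bound, choose $x$ with $\|y\|_*=\Pi(A)\|A\xi\|_p>0$, and take $f=Jx$. By (b), $[f]\le(1+\varepsilon\beta)\|A\xi\|_p$. Now apply (19).

Finally, let $f$ be a second eigenvector with $[f]=1$. By (a) and (c), $\|f-x_0\|_\infty\le2\beta+1$. Since $0$ is an optimal constant for $f$, it lies between $\min f$ and $\max f$. Thus $f$ is bounded uniformly in $\varepsilon$.

Along a sequence on which $(f(v_j))_{j\le r}$ converges to $y$, we therefore have $|V_0|^{-1/p}\|f\|_p\to\|y\|_p$. By (5) and (19), $\|y\|_p=\|y\|_*=\Pi(A)$. By (c), $N_A(y)\le1$, and the definition of $\Pi(A)$ forces equality. ∎

### H. Proof of Corollary 11

**(i)** Take $n=r$. Let $A\xi$ consist of $\xi_1,\dots,\xi_r$ and one further entry for each pair $i<j$. That entry is $h(y_i-y_j)$ if $i$ and $j$ belong to the same group, and $0$ otherwise. Then $\Pi(A)\le1$, and testing the indicator of a group bounds $\Pi(A)$ below by a positive number independent of $h$.

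Consider the vectors $y$ with $N_A(y)=1$ and $\|y\|_p=\|y\|_*=\Pi(A)$. As $h\to\infty$, their limit points are nonzero, are constant on each group, and have $0$ as an optimal constant. For $p>1$ this forces strictly opposite signs on the two groups.

Fix $h$ so large that all these $y$ have such signs, for each of the finitely many divisions. Then take $\varepsilon$ small, and apply Theorem 10 and Theorem 6(c).

**(ii)** Take $m=n=r=h=1$ and $A=(1)$. The only possible limit points in Theorem 10 are $\pm(-\frac12,\frac12)$. So for small $\varepsilon$, every normalized second eigenvector is, up to sign, close to $-\frac12$ on the cloud of $0$, close to $-\frac32$ on the cloud of $\bar1$, and close to $\frac12$ on the cloud of each $1^{(k)}$.

The cloud of $1^{(k)}$ is connected, and its outside neighbors lie in the clouds of $0$ and $\bar1$. It is therefore a weak nodal domain. There are $K\ge1/\varepsilon\ge|V|^{1/C_p}$ such clouds.

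**(iii)** Take $m=1$, $n=r=h=2$ and $A=(-2,1)$. Suppose that $f:V\to\{0,1\}$ has $[f]<\frac12$. By (c), $|\xi_2-2\xi_1|<1$. Since $\xi\in\{-1,0,1\}^2$, this forces $\xi=0$. Then (a) and (c) show that $f$ is constant. Hence the $1$-normalized cut is at least $\kappa/(2\sqrt d\,|V|)$.

On the other hand, $f=J(0,1,2)$ has $[f]\le2\varepsilon$ and $\|f\|_*\ge2|V_0|\ge|V|/3$. Hence $\lambda_1^{(2)}\le6\varepsilon\kappa/(\sqrt d\,|V|)$. The ratio is at least $1/(12\varepsilon)$, while $1/\varepsilon\le|V|\le(4/\varepsilon)^{C_1}$. ∎

### I. Proof of Theorem 12

**A general reduction.** Let $P$ and $Q$ be integer matrices, written in unary, such that $\|Qz\|_p\ge\|z\|_p$ for all $z$ and
$$\gamma=\max_{z\ne0}\frac{\|Pz\|_p}{\|Qz\|_p}\ge1.$$
Put $P'z=(Pz,-Pz)$, and let $r$ be the number of rows of $P'$. For $\xi=(\zeta,z)$ with $\zeta\in\mathbb R^r$, define
$$A\xi=(Qz,\ \zeta-P'z).$$
Then
$$\|y\|_*\le\|\zeta\|_p\le(2^{1/p}\gamma+1)\|A\xi\|_p\le3\gamma\|A\xi\|_p.$$
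For $y=(0,P'z)$, symmetry and convexity give $\|y\|_*=\|P'z\|_p$, while $N_A(y)\le\|Qz\|_p^p$. Thus $\gamma\le\Pi(A)\le3\gamma$.

Theorem 10 applies with $\beta=3\sum_{i,j}|P_{ij}|\ge3\gamma$. An inverse polynomial $\varepsilon$ therefore gives $\gamma/2\le\Pi(H_A)\le4\gamma$. The numbers $\kappa$, $d$ and $|V_0|$ are explicit. So an $\alpha$-approximation of $\lambda_p^{(2)}(H_A)$ yields an $O(\alpha^{1/p})$-approximation of $\gamma$, with polynomial overhead.

It remains to show that $\gamma$ has the hardness stated in the theorem. The polynomial change in size is absorbed by changing $\delta$.

**The case $p>1$.** Bhaskara and Vijayaraghavan (2011) prove the following for $p\in(1,\infty)\setminus\{2\}$. The $\ell_p\to\ell_p$ norm of a matrix of size $n$ is NP-hard to approximate within any constant. For every $\delta>0$, it cannot be approximated in polynomial time within $2^{(\log n)^{1-\delta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

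Given a nonzero $k\times l$ matrix, scale it so that its largest entry has absolute value $kl$. Its norm is then at least $kl$. Rounding the entries to the nearest integers changes the norm by at most $kl/2$. Take $P$ to be the rounded matrix and $Q=I$.

**The case $p=1$.** Take a graph on $\{1,\dots,n\}$ with $m$ edges, positive degrees $d_i$, and maximum cut size $m^*$. For $z=(z_0,\dots,z_n)$, let $Pz$ list $4mz_0$ and the numbers $2(z_i-z_j)$ for all edges $ij$. Let $Qz$ list the numbers $d_i(z_i-z_0)$ and $d_i(z_i+z_0)$. Then
$$
\|Pz\|_1=4m|z_0|+2\sum_{ij}|z_i-z_j|,\qquad\|Qz\|_1=2\sum_id_i\max(|z_i|,|z_0|)\ge\|z\|_1.
$$

If $|z_i|\le|z_0|$ for all $i$, convexity shows that the largest ratio is attained with all $z_i=\pm z_0$. It equals $1+m^*/m$. For general $z$, truncating each $z_i$ to $[-|z_0|,|z_0|]$ lowers $\|Qz\|_1$ by $2\sum_id_i(|z_i|-|z_0|)_+$, and lowers $\|Pz\|_1$ by at most the same amount. Hence $\gamma=1+m^*/m$.

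Max-Cut is NP-hard to approximate within some constant greater than one (Håstad 2001). Since $m^*\ge m/2$, the same is true of $\gamma$.

Now replace $P,Q$ by $P^{\otimes k},Q^{\otimes k}$. Applying $\|Pz\|_1\le\gamma\|Qz\|_1$ in one tensor coordinate at a time shows that the new ratio is at most $\gamma^k$. A tensor power of a maximizer attains this value. In the same way, $\|Q^{\otimes k}z\|_1\ge\|z\|_1$. The new instance has size $N=n^{O(k)}$.

An $\alpha$-approximation of $\gamma^k$ gives an $\alpha^{1/k}$-approximation of $\gamma$. A large constant $k$ therefore proves NP-hardness for every constant $\alpha$. For the second statement, take $k=\lceil(\log n)^C\rceil$ with $(C+1)(1-\delta)<C$. Then $N$ is quasi-polynomial in $n$, and $\alpha=2^{(\log N)^{1-\delta}}$ satisfies $\alpha^{1/k}\to1$. ∎
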